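# On the Limits of Walk Index Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Walk Index Sparsification (WIS) removes edges from the input graph of a graph neural network while trying to preserve the interaction modeled between each vertex and the rest of the graph. Razin, Verbin and Cohen proposed it with empirical support but no guarantee. We analyze how well it performs and how far it can be improved. Let OPT be the largest value of the smallest walk index that a given edge budget allows. At depth three, the simplest variant of WIS always attains $\sqrt{\mathrm{OPT}}$, and we prove that exceeding $300\sqrt{\mathrm{OPT}}$ is NP-hard. Thus half of the optimal log separation rank can be retained efficiently, and no larger fraction can be unless P = NP. The same barrier holds at every larger odd depth. From depth four onward, we construct graphs on which WIS ends with a bounded walk index although OPT is linear in the number of vertices. Finally, we give a polynomial-time replacement that retains a positive fraction at every such depth, and the optimal fraction, again one half, at depth five.

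## 1 Introduction

The cost of running a *graph neural network* (GNN) grows with the number of edges in its input, so large graphs are often sparsified first. Methods for choosing the surviving edges come in three main kinds. Some preserve a property of the graph, such as its distances or spectrum (Baswana and Sen, 2007; Spielman and Srivastava, 2011). Others learn from labels which edges matter (Chen et al., 2021). The third kind aims to preserve the expressive power of the network.

Razin, Verbin and Cohen (2023) gave a method of the third kind. They measured the interaction a GNN models across a vertex partition by *separation rank*, and bounded it in terms of a count of walks called the *walk index*. Their algorithm, *Walk Index Sparsification* (WIS), considers the partitions separating one vertex from all others, and greedily keeps the smallest of their walk indices high. It has an exact variant, tailored to the depth, and a fast variant that looks only at degrees. The two performed similarly in a depth three experiment, and the authors asked when the exact variant is better and what other variants could achieve. To our knowledge, neither a guarantee for WIS nor a limit on its competitors has been proved.

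This paper supplies both. Our main result is that at depth three the fast variant already has the best worst-case guarantee available in polynomial time, up to a constant factor in the walk index, unless P = NP. The guarantee is the square root of the optimum. The matching lower bound is a deterministic reduction showing that it is NP-hard to find edges that close triangles for many vertices at once. At greater depths both variants can fail completely, and we show that this failure is avoidable.

Section 2 sets up notation and Section 3 describes WIS. Section 4 presents the guarantee, the lower bound and the counterexamples. Section 5 gives an algorithm for deeper networks, and Section 6 concludes. Appendix A reviews related work, and Appendix B contains the proofs.

## 2 Preliminaries

### 2.1 Notation

Write $[N]=\{1,\dots,N\}$. The input $G$ is an undirected graph on $n$ vertices, and all subgraphs are spanning. Every vertex has a self-loop, which walks may use, but which is never removed or counted as an edge. The neighborhood $\mathcal N(v)$ includes $v$, so $|\mathcal N(v)|=\deg(v)+1$. The depth $L$ is a constant, and $r:=\lfloor L/2\rfloor$. Logarithms are natural.

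Let $\rho_l(t)$ count the walks of length $l$ starting at $t$, and let $w_l(t)$ count those that also end at $t$. A superscript names the graph when needed. If $t$ lies in $\mathrm{tri}(t)$ triangles, then

$$w_3(t)=1+3\deg(t)+2\,\mathrm{tri}(t)\le(\deg(t)+1)^2. \tag{1}$$

If $u$ is at distance $i\le r$ from $t$, then

$$|\mathcal N(u)|^{\,r-i}\le w_L(t)\le\rho_r(t)^2. \tag{2}$$

For the first inequality, walk to $u$, make $r-i$ two-step round trips, and return, adding a self-loop if $L$ is odd. For the second, note that a closed walk is determined by its first $r$ and last $r$ steps.

### 2.2 Separation Rank of Graph Neural Networks

A GNN of width $D_h$ with product aggregation starts from features $\mathbf h^{(0,i)}=\mathbf x^{(i)}\in\mathbb R^{D_x}$ and computes

$$\mathbf h^{(l,i)}=\bigodot_{j\in\mathcal N(i)}\mathbf W^{(l)}\mathbf h^{(l-1,j)}\in\mathbb R^{D_h},\qquad f^{(t)}=\mathbf W^{(o)}\mathbf h^{(L,t)}\in\mathbb R,$$

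where $\odot$ is the entrywise product. The *separation rank* $\mathrm{sep}(f;I)$ is the least number of terms in a decomposition $f=\sum_i g_i\bar g_i$, where $g_i$ depends only on the features in $I$ and $\bar g_i$ only on the others. Put $D:=\min\{D_x,D_h\}$.

## 3 Walk Index Sparsification

For a non-isolated vertex $t$, the walk index used by WIS counts the length $L-1$ walks from $\mathcal N(t)$ to $t$. It therefore equals $w_L(t)$. An isolated vertex has walk index $0$ and $w_L(t)=1$. For $L\ge2$ all other vertices have $w_L(t)\ge2$, so using $w_L$ throughout changes none of the algorithm's comparisons. Define

$$\mathrm{val}_L(H):=\min_t w_L^H(t),\qquad \mathrm{OPT}_L:=\max\{\mathrm{val}_L(H):H\subseteq G\text{ has at most }m\text{ edges}\}.$$

Both variants remove one edge at a time until at most $m$ remain.

- **$(L-1)$-WIS** removes an edge that leaves $\mathrm{val}_L$ as large as possible. It breaks ties by the second smallest walk index, then the third, and so on.
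- **$1$-WIS** removes an edge $\{u,v\}$ that lexicographically maximizes $\big(\min\{\deg u,\deg v\},\max\{\deg u,\deg v\}\big)$.

Our results hold however the remaining ties are broken.

## 4 Theoretical Analysis: How Much Interaction Can Sparsification Retain?

### 4.1 Overview and Implications

**Definition 1.** An algorithm *retains a fraction $\alpha$ at depth $L$* if, for every $\varepsilon>0$, its output has at most $m$ edges and value at least $\mathrm{OPT}_L^{\alpha-\varepsilon}$ whenever $m\ge Ln$ and $\mathrm{OPT}_L$ is sufficiently large.

By Proposition 1 below, for any fixed $D\ge2$ this is the fraction of the optimal log separation rank retained at the worst vertex. Let $\mathrm{Har}(r):=1+\frac12+\dots+\frac1r$.

**Theorem 1** (informally stated). *The fractions that can be retained are as follows.*

| Depth | Either variant of WIS | Achievable in polynomial time | Limit unless P = NP |
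|---|---|---|---|
| $3$ | $1/2$ | $\mathbf{1/2}$ | $\mathbf{1/2}$ |
| $4$ | $0$ | $2/3$ | open |
| $5$ | $0$ | $\mathbf{1/2}$ | $\mathbf{1/2}$ |
| $L\ge6$ | $0$ | $1/(2\,\mathrm{Har}(r))$ | at most $1/2$ for odd $L$ |

At depth three, then, a rule that ignores triangles altogether cannot be beaten in the worst case, whether by exact walk counting or by any other efficient method. At greater depths WIS can be improved substantially, but a faster implementation of its exact variant would not achieve this.

### 4.2 Formal Presentation

The upper and lower bounds of Razin et al. (2023) leave a gap between walk index and separation rank. For the partitions used by WIS the relation can be made exact.

**Proposition 1.** *Let $L\ge2$, let $t$ be non-isolated, and put $w=w_L(t)$. For almost all weights,*

$$\mathrm{sep}\big(f^{(t)};\{t\}\big)=\binom{D+w-1}{w},$$

*and no weights give more. The logarithm of this number is $(D-1)\log w+O_D(1)$.*

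*Proof sketch (proof in Appendix B.1).* The output is homogeneous of degree $w$ in $\mathbf x^{(t)}$. For suitable weights, the coefficients of its monomials are linearly independent. ∎

We next give the guarantee at depth three.

**Theorem 2.** *If $m\ge3n$, the output of $1$-WIS has $\mathrm{val}_3\ge\sqrt{\mathrm{OPT}_3}$, and that of $2$-WIS has $\mathrm{val}_3\ge\sqrt{\mathrm{OPT}_3}/14$.*

*Proof sketch (proof in Appendix B.2).* Both variants protect about $m/n$ closed walks at every vertex that has this many. By (1), no subgraph within the budget gives all vertices more than about $(m/n)^2$. ∎

Our main theorem shows that the square root is unavoidable.

**Theorem 3.** *Fix an odd $L\ge3$ and an integer $k\ge3^L$. Given $G$ and $m\ge Ln$, it is NP-hard to distinguish*

$$\mathrm{OPT}_L\ge k^2\qquad\text{from}\qquad \mathrm{OPT}_L\le100Lk .$$

*Hence, unless P = NP, no polynomial-time algorithm attains a value above $100L\sqrt{\mathrm{OPT}_L}$ on all instances with sufficiently large $\mathrm{OPT}_L$.*

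*Proof sketch (proof in Appendix B.3).* Take $L=3$. Most vertices are *tests*, and the budget is $O(k)$ edges per test. A test can lie in $k^2$ triangles only if the edges among its neighbors are shared with other tests. Its neighbors are partial assignments to a constraint system, and values of single variables. A good global assignment selects, around most tests, a complete bipartite graph made of shared edges.

Suppose there is no good assignment. An expansion property ensures that a partial assignment used by few tests creates only $O(1)$ triangles per edge spent on it. The budget allows few partial assignments to be used by many tests, and those around a typical test disagree with one another. Some test therefore has only $O(k)$ triangles. ∎

Theorem 2 has no analogue at any greater depth.

**Theorem 4.** *Fix integers $L\ge4$ and $d\ge2$, and let $m=dn$. For each of $1$-WIS and $(L-1)$-WIS, there are arbitrarily large graphs with $\mathrm{OPT}_L\ge n/(4L)$ on which the output has $\mathrm{val}_L\le(2dL+1)^L$.*

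*Proof sketch (proof in Appendix B.4).* From depth four, one edge to a high-degree vertex supplies many closed walks. The fast variant removes such edges first. The exact variant can be led to do the same, because their endpoints initially have another supply of closed walks, which later proves too expensive to keep. ∎

## 5 Algorithmic Application: Edge Sparsification for Deeper Networks

The examples behind Theorem 4 suggest choosing the high-degree vertices first and connecting the others to them. This gives a guarantee at every depth.

**Theorem 5.** *Let $\alpha_4=2/3$, $\alpha_5=1/2$, and $\alpha_L=1/(2\,\mathrm{Har}(r))$ for $L\ge6$. For every $L\ge4$ there are $c_L>0$ and a deterministic polynomial-time algorithm that, given $G$ and $m\ge Ln$, returns a subgraph $H$ with at most $m$ edges and*

$$\mathrm{val}_L(H)\ge c_L\,\frac{\mathrm{OPT}_L^{\alpha_L}}{(1+\log\mathrm{OPT}_L)^{r+1}} .$$

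To describe the algorithm, fix an integer target $\tau$. A *star* consists of a center $u$, an integer cost $1\le\delta\le\min\{\tau,|\mathcal N^G(u)|\}$, and at most $\delta$ *clients* within distance $r-1$ of $u$ in $G$. It *offers* each client $t$ the amount $\delta^{\,r-\mathrm{dist}_G(t,u)}$. For a collection $B$ of stars, let $o_B(t,u)$ be the largest offer to $t$ from a star centered at $u$, or $0$ if there is none. Put

$$\Phi(B):=\sum_t\min\Big\{\tau,\sum_u o_B(t,u)\Big\}.$$

**Algorithm 1.** For each $\tau\in[n^L]$, set $\Lambda=10r(1+2\log\tau)$ and build a subgraph as follows.

1. Starting from $B=\emptyset$, repeatedly add a star with the largest increase in $\Phi$ per unit cost, until no star increases $\Phi$.
2. At each center $u$, keep $\lceil\delta/\Lambda\rceil-1$ edges, where $\delta$ is the largest cost of a star of $B$ centered at $u$.
3. For each $t$ with offers from $\kappa_t$ centers, keep shortest paths to the $\lceil\kappa_t/\Lambda\rceil$ centers with the largest offers.

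Return the best of these subgraphs that has at most $m$ edges.

*Proof sketch (proof in Appendix B.5).* An optimal subgraph yields stars of total cost $O(m)$ that offer every vertex $\mathrm{OPT}_L^{\alpha_L}$. Step 1 finds such stars at a logarithmically larger cost, and Steps 2 and 3 scale the solution back to the budget. ∎

## 6 Conclusion

### 6.1 Summary

Unless P = NP, the largest fraction of the optimal log separation rank that efficient sparsification can retain is exactly one half at depths three and five. The degree-based variant of WIS attains it at depth three. From depth four onward neither variant retains any positive fraction, while Algorithm 1 does.

### 6.2 Limitations and Future Work

We prove no hardness at even depths, and our bounds do not meet at odd depths above five. In particular, we do not know whether a fraction independent of the depth can be retained. The results concern the worst vertex of a worst-case graph. They do not address prediction accuracy, and we have not evaluated Algorithm 1 empirically. Proposition 1 is specific to product aggregation, whereas Theorems 2–5 are statements about walk indices alone.

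## Appendix A: Related Work

**Edge sparsification for GNNs.** The walk index and WIS are due to Razin et al. (2023); see also Razin (2024). Our proof of Proposition 1 uses their choice of weights and their genericity argument. Exact optimization is known to be NP-hard for some other sparsification and rewiring objectives (Das et al., 2026; Chehreghani, 2026). Theorems 2, 3 and 5 identify approximation thresholds for the objective of WIS.

**Covering by triangles.** At depth three the problem essentially asks for a sparse subgraph with many triangles at every vertex. Chakraborti et al. (2024) study extremal questions of this type for edges. Madani et al. (2025) rule out constant-factor approximation for *adding* edges so that every vertex lies in one triangle. Kortsarz (2001) proves logarithmic hardness for sparse $2$-spanners. The gap in Theorem 3 is polynomial in the number of triangles required.

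**Techniques.** The source of hardness is the theorem of Chan (2016). Representing satisfying assignments of constraints by vertices goes back to Feige et al. (1996). As in the clique lower bound of Håstad (1999), we need a soundness error below any fixed inverse power of the number of these assignments. Sampling by expanders in a reduction follows Alon et al. (1995). Gaps linear in the degree are known for bounded-degree constraint satisfaction under randomized reductions (Lee and Manurangsi, 2023, building on Trevisan, 2001). Our reduction confines the random sampling to a gadget of constant size, and is therefore deterministic.

## Appendix B: Deferred Proofs

### B.1 Proof of Proposition 1

By induction, each entry of $\mathbf h^{(l,i)}$ is homogeneous in $\mathbf x^{(t)}$, with degree equal to the number of length $l$ walks from $t$ to $i$. So $f^{(t)}$ is homogeneous of degree $w$ in $\mathbf x^{(t)}$. It depends on $\mathbf x^{(t)}$ only through $\mathbf W^{(1)}\mathbf x^{(t)}$, hence through at most $D$ linear forms. Expanding in monomials of these forms gives the upper bound.

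For the lower bound, let $\mathbf W^{(1)}$ be a zero-padded identity. Let $\mathbf W^{(2)}$ sum all coordinates into the first, and let all later matrices select the first coordinate. Give $t$ the features $x\in\mathbb R^D$ and every other vertex the features $y\in\mathbb R^D$, padded with zeros. This substitution cannot increase the separation rank, and gives

$$f^{(t)}=g(y)\prod_{i=1}^{w}\Big(\sum_{d=1}^Dx_d\,y_d^{\,e_i}\Big)$$

for a nonzero polynomial $g$. There is one factor for each length $L-1$ walk from a vertex $v\in\mathcal N(t)$ to $t$, and its exponent is $e_i=\deg(v)\ge1$.

Order the exponents as $e_1\ge\dots\ge e_w$, and consider the coefficient of $x_1^{a_1}\cdots x_D^{a_D}$ in the product. Its lexicographically leading monomial gives $y_1$ the sum of the first $a_1$ exponents, $y_2$ the sum of the next $a_2$, and so on. The partial sums of the $e_i$ strictly increase, so this monomial determines $(a_1,\dots,a_D)$. The $\binom{D+w-1}{w}$ coefficients are therefore linearly independent.

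The separation rank of a polynomial is the rank of its coefficient matrix. We have found weights at which a minor of the required size is nonzero. That minor is a polynomial in the weights, so it is nonzero almost everywhere. ∎

### B.2 Proof of Theorem 2

Let $\delta$ be the minimum degree of $G$, and let $\kappa=\lfloor m/n\rfloor$. Every subgraph with at most $m$ edges has a vertex of degree at most $\min\{\delta,2\kappa+1\}\le3\min\{\delta,\kappa\}$. By (1),

$$\sqrt{\mathrm{OPT}_3}\le1+3\min\{\delta,\kappa\}.$$

A graph with more than $\kappa n$ edges has an edge whose endpoints both have degree above $\kappa$. So $1$-WIS never removes an edge at a vertex of degree at most $\kappa$. Its output has minimum degree at least $\min\{\delta,\kappa\}$, and (1) gives the first claim.

For $2$-WIS, put $\tau=\min\{\mathrm{val}_3(G),\lfloor m/(3n)\rfloor\}$. Suppose the current graph has more than $m$ edges and value at least $\tau$. Mark the edges of $\tau$ closed walks of length three at each vertex. At most $3\tau n\le m$ edges are marked, and removing an unmarked edge keeps the value at least $\tau$. So does the edge chosen by $2$-WIS, and by induction the output has value at least $\tau$. Finally, $\mathrm{val}_3(G)\ge\mathrm{OPT}_3$, and

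$$\Big\lfloor \frac m{3n}\Big\rfloor\ge\frac m{6n}\ge\frac{2m/n+1}{14}\ge\frac{\sqrt{\mathrm{OPT}_3}}{14}.\qquad∎$$

### B.3 Proof of Theorem 3

We use two known results.

**Fact A** (Chan, 2016, main theorem). *Let $q$ be prime, $J\ge3$ and $\varepsilon>0$. Let $C$ be a proper subspace of $\mathbb F_q^J$ such that every two coordinates of a uniform element of $C$ are uniform on $\mathbb F_q^2$. An instance consists of disjoint variable sets $U_1,\dots,U_J$ and a list of constraints. Each constraint requires the values of some $(v_1,\dots,v_J)\in U_1\times\dots\times U_J$ to lie in a given coset of $C$. It is NP-hard to distinguish the following cases.*

- *YES: some assignment satisfies at least a $1-\varepsilon$ fraction of the constraints.*
- *NO: every assignment satisfies at most a $|C|q^{-J}+\varepsilon$ fraction.*

Weights on constraints are removed in the usual way, by rounding and repetition.

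**Fact B** (expanders). *For every $\lambda>0$ there is an integer $S$ with the following property. Given a finite set $F$, one can construct in polynomial time permutations $\varphi_1,\dots,\varphi_S$ of $F$ such that, for all $B,B'\subseteq F$ and independent uniform $\omega\in F$ and $s,s'\in[S]$,*

$$\Big|\Pr[\varphi_s(\omega)\in B,\ \varphi_{s'}(\omega)\in B']-\frac{|B|\,|B'|}{|F|^2}\Big|\le\lambda .$$

To obtain this form, take an explicit constant-degree expander on $F$ (see Dinur, 2007, Lemma 2.1). Add loops and take a power so that its normalized second singular value is at most $\lambda$. Then write its adjacency matrix as a sum of permutation matrices.

#### B.3.1 Parameters

The following constants depend only on $k$, and are chosen in order.

1. Let $\ell=21k^6$ and $\eta=1/(256k\ell^2)$. Let $q$ be a prime with $q^\eta\ge4$.
2. For $\nu\ge2$, pick one nonzero vector on each line through the origin of $\mathbb F_q^\nu$. Let $C$ consist of the evaluations of linear functionals on these vectors. It satisfies the hypothesis of Fact A, with $J=(q^\nu-1)/(q-1)$ and $R:=|C|=q^\nu\le qJ$.
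3. Let $K=4kR^k$. Since $K$ is bounded by a polynomial in $J$, we can fix $\nu$ so that $2^{1-J}K\le\eta\ell$.
4. Let $\varepsilon=\min\{q^{-J},1/(2k^2)\}$ and $\lambda=1/(16kqK^2)$, and take $S$ from Fact B.
5. Let $N$ be large, so that $M:=kJN\ge4K$ and Lemma 2 (Appendix B.3.6) applies.

That lemma provides a list $\Gamma$ of $M$ triples $g=(a,c,s)\in[J]^k\times[N]^k\times[S]^K$ with two properties.

- **(G1)** Each pair $(a,s)$ occurs in at most $2M/(J^kS^K)$ entries.
- **(G2)** Every sublist $Z$ with $|Z|\le M/(21k^4)$ satisfies
$$\sum_{j=1}^k\big|\{(a_j,c_j):(a,c,s)\in Z\}\big|\ge(k-2)|Z|.$$

The list has constant size and is built into the reduction. Repeated entries are treated as distinct.

#### B.3.2 The Graph

Take an instance from Fact A, and let $U$ be the set of variables occurring in it. A *pattern* $p$ is a constraint together with one of its $R$ satisfying tuples. For $b\in[J]$, let $v_b(p)$ be its $b$-th variable and $z_b(p)$ the value it gives that variable. Let $P$ be the set of patterns. The *agreement* of $p$ with an assignment $\sigma$ is

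$$\mathrm{agr}_\sigma(p):=\Pr_{b\in[J]}\big[\sigma(v_b(p))=z_b(p)\big].$$

Let $\Omega=P^k$, with elements $\omega=(p_1,\dots,p_k)$. For $a\in[J]^k$, partition $\Omega$ into *$a$-fibers* according to the tuple of variables $(v_{a_1}(p_1),\dots,v_{a_k}(p_k))$. Applying Fact B within each fiber gives permutations $\varphi_{a,1},\dots,\varphi_{a,S}$ of $\Omega$ that preserve all $a$-fibers.

The vertex set of $G$ is the disjoint union of

$$T=\Omega\times\Gamma,\qquad X=[K]\times\Omega,\qquad Y=[k]\times U\times[N]\times\mathbb F_q,$$

and a set $Q$ of size $k$. Elements of $T$ are called *tests*. The edges are as follows.

- A test $(\omega,(a,c,s))$ is joined to $(i,\varphi_{a,s_i}(\omega))\in X$ for every $i\in[K]$. It is also joined to $(j,v_{a_j}(p_j),c_j,\beta)\in Y$ for every $j\in[k]$ and $\beta\in\mathbb F_q$.
- A vertex $(i,\omega)\in X$ is joined to the $M$ vertices
$$y(\omega;j,b,e):=(j,v_b(p_j),e,z_b(p_j)),\qquad j\in[k],\ b\in[J],\ e\in[N].$$
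- The set $Q$ is a clique, joined to all of $X\cup Y$.

The construction takes polynomial time. We have $|X|=K|T|/M\le|T|/4$. Since $|U|\le J|P|/R$ and $q\le R$, we also have $|Y|\le M|P|\le|T|/4$. Finally $k\le|T|/4$, so

$$|X|+|Y|+|Q|\le|T|. \tag{3}$$

We record three properties.

- **(P1)** Every $x\in X$ is adjacent to exactly one test for each entry of $\Gamma$, because the maps $\varphi_{a,s_i}$ are permutations.
- **(P2)** If the test $(\omega,(a,c,s))$ is adjacent to $(i,\omega')\in X$, their common neighbors are exactly the $k$ vertices $y(\omega';j,a_j,c_j)$, $j\in[k]$. Indeed, $\omega$ and $\omega'$ lie in the same $a$-fiber, and a variable determines its position in a constraint.
- **(P3)** By (G1), a property depending only on $(\omega,a,s)$ holds for a fraction of tests that is at most twice its probability for uniform $(\omega,a,s)$.

Probabilities below refer to uniform $(\omega,a,s)$. Given $a$ and the $a$-fiber $F$ containing $\omega$, each of the $K$ points $\varphi_{a,s_i}(\omega)$ is uniform in $F$, and each pair of them satisfies Fact B.

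#### B.3.3 The YES Case

**Claim 1.** *In the YES case, some $H\subseteq G$ with at most $15k|T|$ edges has $\mathrm{val}_3(H)\ge k^2$.*

*Proof.* Let $\sigma$ satisfy at least a $1-\varepsilon$ fraction of the constraints. Call $\omega$, and each vertex $(i,\omega)$, *true* if all $k$ patterns of $\omega$ agree fully with $\sigma$. At most an $R^{-k}$ fraction of $\Omega$ is true. Call a test *good* if it has at least $k$ true neighbors in $X$.

We first bound the fraction of tests that are not good. A fiber is a union of blocks of $R^k$ elements having the same $k$ constraints. A block has one true element if $\sigma$ satisfies all of these constraints, and none otherwise. The fraction of blocks of the second kind in $F$ has expectation at most $k\varepsilon$. By Markov's inequality, true elements have density at least $R^{-k}/2$ in $F$, except with probability $2k\varepsilon\le1/k$.

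Given such a fiber, the number of true neighbors has mean $\mu\ge KR^{-k}/2=2k$ and variance at most $\mu+K^2\lambda\le\mu+1$. By Chebyshev's inequality, it is below $k$ with probability at most $4(\mu+1)/\mu^2\le3/k$. By (P3), at most an $8/k$ fraction of the tests are not good.

Now keep the following edges.

1. Keep all edges meeting $Q$. By (3) there are at most $k|T|$.
2. Keep all edges between $Y$ and true vertices of $X$. There are at most $KR^{-k}|\Omega|M=4k|T|$.
3. Join each good test to $k$ true neighbors in $X$, and to its $k$ neighbors in $Y$ that carry the values of $\sigma$. By (P2), all $k^2$ edges between these two sets were kept in item 2.
4. For any other test, (P2) leaves $q^k$ possibilities for the set of its common neighbors with an adjacent $x\in X$. Since $K\ge kq^k$, some $k$ such vertices $x$ have the same set. Join the test to these $k$ vertices and to that set, and keep the $k^2$ edges between them.

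The total is at most $\big(k+4k+2k+\frac8k k^2\big)|T|=15k|T|$. Every test lies in $k^2$ triangles, and every other vertex lies in a clique of size $k+1$. The claim follows from (1). ∎

#### B.3.4 The NO Case

**Claim 2.** *In the NO case, every $H\subseteq G$ with $E\le k^2|T|$ edges has a test $t$ with $w_3^H(t)\le1+18E/|T|$.*

*Proof.* Call $x\in X$ *heavy* if it is adjacent in $H$ to more than $M/(21k^4)$ tests, and *light* otherwise. There are at most $21k^4E/M\le\ell|\Omega|$ heavy vertices. A triangle containing a test has one vertex in each of $T$, $X$ and $Y$. We call it heavy or light according to its vertex in $X$.

**Light triangles.** Let $x=(i,\omega)$ be light. By (P1), the tests adjacent to it in $H$ correspond to a sublist $Z$ of $\Gamma$. By (P2), each triangle of $H$ containing $x$ and a test corresponds to a distinct pair $((a,c,s),j)\in Z\times[k]$. Its third vertex is $y(\omega;j,a_j,c_j)$.

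List the $k|Z|$ pairs in any order. By (G2), all but at most $2|Z|$ of them are the first to lead to their vertex of $Y$. Triangles arising from these first pairs use distinct edges of $H$ between $x$ and $Y$. So $x$ lies in at most $2\deg^H(x)$ light triangles. Since $X$ is an independent set, $H$ has at most $2E$ light triangles.

**Heavy triangles.** Say that a test *collides* if, in $G$, one of its neighbors in $Y$ is adjacent to two of its heavy neighbors. By (P2), this means that for some $j$, two of its heavy neighbors assign the same value to the variable $v_{a_j}(p_j)$ through their $j$-th patterns. This event depends only on $(\omega,a,s)$. We show that its probability is at most $1/4$.

Let $h(\omega)$ be the number of $i\in[K]$ for which $(i,\omega)$ is heavy. Then $0\le h\le K$ and $\mathbb E\,h\le\ell$. Given $a$ and $F$, define

$$u=\mathbb E_{\omega\in F}\,h(\omega),\qquad u_{j,\beta}=\mathbb E_{\omega\in F}\big[h(\omega)\,\mathbf 1\{z_{a_j}(p_j)=\beta\}\big],\qquad u_j=\max_\beta u_{j,\beta}.$$

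Take a union bound over $j$, $\beta$ and pairs of distinct indices in $[K]$. Fact B and the identity $\sum_\beta u_{j,\beta}=u$ give

$$\Pr[\text{collision}\mid a,F]\le\sum_{j,\beta}\big(u_{j,\beta}^2+K^2\lambda\big)\le u\sum_{j=1}^k u_j+\frac1{16}. \tag{4}$$

We next bound $\mathbb E\,u_j$. Write $\xi_j=v_{a_j}(p_j)$. The tuple $(\xi_1,\dots,\xi_k)$ carries the same information as $(a,F)$. Fix $j$, and condition on the other $k-1$ entries, denoted $\xi_{-j}$. A maximizing $\beta$ in the definition of $u_j$ is now a function of the variable $\xi_j$ alone. It is therefore an assignment $\sigma:U\to\mathbb F_q$. Under this conditioning, $p_j$ is uniform in $P$, and $a_j$ is uniform and independent of $\omega$. Hence

$$\begin{aligned}
\mathbb E[u_j\mid\xi_{-j}]&=\mathbb E\big[h(\omega)\,\mathbf 1\{z_{a_j}(p_j)=\sigma(v_{a_j}(p_j))\}\ \big|\ \xi_{-j}\big]\\
&=\mathbb E\big[h(\omega)\,\mathrm{agr}_\sigma(p_j)\ \big|\ \xi_{-j}\big]\\
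&\le\eta\,\mathbb E[h\mid\xi_{-j}]+K\Pr_{p\in P}[\mathrm{agr}_\sigma(p)\ge\eta].
\end{aligned}$$

By Lemma 1 (Appendix B.3.6), the last probability is at most $2^{1-J}$. Averaging gives $\mathbb E\,u_j\le\eta\ell+2^{1-J}K\le2\eta\ell$. Also $\Pr[u>16\ell]\le1/16$ by Markov's inequality. So (4) yields

$$\Pr[\text{collision}]\le\frac1{16}+16\ell\cdot k\cdot2\eta\ell+\frac1{16}=\frac14 .$$

**Conclusion.** By (P3), the set $T'$ of tests that do not collide has size at least $|T|/2$. For $t\in T'$, each neighbor in $Y$ lies in at most one heavy triangle with $t$. So $t$ lies in at most $\deg^H(t)$ heavy triangles of $H$. The degrees of tests sum to at most $E$, since $T$ is an independent set. By (1),

$$\sum_{t\in T'}\big(w_3^H(t)-1\big)\le3E+2(E+2E)=9E .$$

Averaging over $T'$ proves the claim. ∎

#### B.3.5 Completing the Reduction

Let $L=2r+1$. Attach to every test $t$ a new path with $r-1$ edges, and call its far end $t^*$, so that $t^*=t$ when $L=3$. Set $m=(15k+r-1)|T|$. By (3), the new graph has $n\le(r+1)|T|$ vertices. Since $k\ge3^L$,

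$$Ln\le m\le16k|T|\le k^2|T|.$$

In the YES case, keep the new paths and the subgraph from Claim 1. A vertex on a path can walk to its test, follow any closed walk of length three, and return, using self-loops for the spare steps. All other vertices satisfy $w_L\ge w_3$. So $\mathrm{OPT}_L\ge k^2$.

In the NO case, take any subgraph with at most $m$ edges, and let $H$ be its restriction to $G$. Claim 2 gives a test with $w_3^H(t)\le1+288k$. At most $3^L$ closed walks at $t^*$ stay on its path. A closed walk that leaves the path needs $r$ steps to do so and $r$ steps to return, so it has one spare step. Either this is a self-loop, in one of $L$ positions, or it joins two distinct neighbors of $t$ in $H$. Therefore

$$w_L(t^*)\le3^L+L\deg^H(t)+2\,\mathrm{tri}^H(t)\le k+\frac L3(1+288k)\le100Lk.\qquad∎$$

#### B.3.6 Technical Lemmas

**Lemma 1.** *In the NO case, every assignment $\sigma$ satisfies $\Pr_{p\in P}[\mathrm{agr}_\sigma(p)\ge\eta]\le2^{1-J}$.*

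*Proof.* Obtain $\sigma'$ by independently replacing each value of $\sigma$, with probability $1/2$, by a uniform element of $\mathbb F_q$. The variables of a pattern are distinct. So a pattern with agreement at least $\eta$ agrees fully with $\sigma'$ with probability at least

$$2^{-J}q^{-(1-\eta)J}\ge2^Jq^{-J}.$$

On the other hand, every assignment agrees fully with at most a $(Rq^{-J}+\varepsilon)/R\le2q^{-J}$ fraction of the patterns. Comparing the two bounds proves the lemma. ∎

**Lemma 2.** *For all sufficiently large $N$, some list $\Gamma$ of $M=kJN$ triples satisfies (G1) and (G2).*

*Proof.* Draw the triples independently and uniformly. By the law of large numbers, (G1) holds with probability tending to one as $N$ grows.

Put $A=JN$, and fix $z\le M/(21k^4)=A/(21k^3)$ positions in the list. Reveal their $kz$ pairs $(a_j,c_j)$ one at a time. Given the past, each repeats an earlier pair of the same coordinate $j$ with probability at most $z/A$. A violation of (G2) requires more than $2z$ repeats. So (G2) fails with probability at most

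$$\sum_z\binom{kA}{z}\binom{kz}{2z}\Big(\frac zA\Big)^{2z}\le\sum_z\Big(\frac{e^3k^3z}{4A}\Big)^z\le\sum_{z\ge1}4^{-z}=\frac13,$$

where the first two sums range over $1\le z\le A/(21k^3)$. ∎

### B.4 Proof of Theorem 4

#### B.4.1 The Fast Variant

Take a $2d$-regular graph on $n-1$ vertices, and add a center adjacent to all of them. Keeping only the edges at the center shows, by (2), that $\mathrm{OPT}_L\ge n$.

While the center has degree above $2d+1$, its edges have smaller endpoint degree $2d+1$ and larger endpoint degree above $2d+1$. All other edges have both degrees at most $2d+1$. So $1$-WIS removes only edges at the center during this phase, and more than $dn$ edges remain throughout it. The output therefore has maximum degree at most $2d+1$, and value at most $(2d+2)^L$.

#### B.4.2 The Exact Variant

For a large $N$, a *block* has vertices

$$h,\qquad p_1,\dots,p_{2N},\qquad a_1,\dots,a_{2N},\qquad t_1,\dots,t_N,\qquad z_1,\dots,z_N,$$

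and all edges of the forms $hp_i$, $p_ia_i$, $a_iz_j$, $t_ia_{2i-1}$ and $t_ia_{2i}$. Each $p_i$ and $t_i$ also has a *tail*, a new path with $r-2$ edges ending at $p_i^*$ or $t_i^*$ respectively.

Let $F$ be the disjoint union of two blocks. Obtain $G$ by adding *shortcuts* that join each $t_i$ to the vertex $z_1$ of the other block. Then $n=2(3rN+1)\le4LN$.

**The optimum is large.** Delete the edges $a_iz_j$ with $i,j>1$. This leaves $2(3rN+4N-1)\le2n$ edges. The vertices $h$, $a_1$ and $z_1$ of each block still have degree at least $N$, and every vertex is within distance $r-1$ of one of them. By (2), $\mathrm{OPT}_L\ge N\ge n/(4L)$.

**Walk counts in $F$.** Let $c=1$ for even $L$, and $c=L$ for odd $L$. Let $v$ be some $p_i^*$ or $t_i^*$. The ball of radius $r-1$ around $v$ has $r+1$ vertices, so it supports $O_L(1)$ closed walks of length $L$. Since $F$ is bipartite, a vertex at distance $r$ that is reached by $g$ shortest paths contributes exactly $cg^2$ further closed walks.

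From $p_i^*$ there are $3N$ vertices at distance $r$, each with $g=1$. From $t_i^*$ there are $N$ with $g=2$ and two with $g=1$. Hence

$$w_L^F(p_i^*)=3cN+O_L(1),\qquad w_L^F(t_i^*)=4cN+O_L(1).$$

Every other vertex is within distance $r-2$ of a vertex of degree at least $N$, so it has $w_L^F\ge N^2$. For large $N$, by symmetry, every $p_i^*$ attains the minimum $\tau_0:=\mathrm{val}_L(F)$.

**Shortcuts are removed first.** In $F$, the endpoints of shortcuts are at distance at least $r$ from every $p_i^*$. A closed walk that uses a shortcut must cross between the blocks twice. Starting from $p_i^*$, this takes at least $2r+2>L$ steps. So every $H$ with $F\subseteq H\subseteq G$ has value $\tau_0$, attained at every $p_i^*$.

Removing an edge of $F$ from such an $H$ lowers the value. If the edge is on the tail of some $t_i$, then $t_i^*$ is left in a component with at most $r$ vertices. Any other edge of $F$ has an endpoint within distance $r-1$ of some $p_i^*$, so it lies on one of that vertex's closed walks of length $L$. Thus $(L-1)$-WIS removes all shortcuts before any edge of $F$. For large $N$, the graph $F$ has at least $4N^2>dn$ edges, so the output is a subgraph of $F$.

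**The output has bounded value.** The $2N$ vertices $t_i$ of the two blocks are attached to disjoint pairs from the independent set of $a$-vertices. For one of these pairs, the degrees in the output sum to at most $dn/(2N)\le2dL$. All vertices within distance $r-1$ of the corresponding $t_i^*$ then have degree at most $2dL$. By (2), $w_L(t_i^*)\le(2dL+1)^L$. ∎

### B.5 Proof of Theorem 5

It suffices to analyze the iteration with $\tau=\lceil\mathrm{OPT}_L^{\alpha_L}\rceil$. Call a collection of stars a *cover* if $\Phi(B)=n\tau$.

**A cheap cover exists.** In this step, neighborhoods, distances and walks refer to an optimal subgraph. Let $s(t)$ be the maximum of $|\mathcal N(u)|^{r-\mathrm{dist}(t,u)}$ over all $u$ within distance $r-1$ of $t$. Make $t$ a client of one maximizer and of every $u\in\mathcal N(t)$.

Put $\delta_u=\min\{\tau,|\mathcal N(u)|\}$. Split the clients of $u$ among as few stars of cost $\delta_u$ as possible. The cost at $u$ is at most $\delta_u$ plus its number of clients. The total cost is therefore at most $(2m+n)+(2m+2n)\le5m$.

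Distances in $G$ are no larger than in the subgraph, and $\rho_2(t)=\sum_{u\in\mathcal N(t)}|\mathcal N(u)|$. So the offers to $t$ sum to at least $\min\{\tau,\psi(t)\}$, where $\psi(t):=\max\{s(t),\rho_2(t)\}$. We claim that $w_L(t)\le\psi(t)^{1/\alpha_L}$.

- For $L=4$, we have $w_4(t)\le\rho_2(t)\,|\mathcal N(t)|\le\psi(t)^{3/2}$, since $|\mathcal N(t)|^2\le s(t)$.
- For $L=5$, (2) gives $w_5(t)\le\rho_2(t)^2$.
- For $L\ge6$, a walk from $t$ that has made $i<r$ steps has at most $s(t)^{1/(r-i)}$ choices for the next. So $\rho_r(t)\le s(t)^{\mathrm{Har}(r)}$, and (2) applies.

Since $w_L(t)\ge\mathrm{OPT}_L$ and $\psi(t)$ is an integer, $\psi(t)\ge\tau$ for every $t$. The stars form a cover.

**Step 1 finds a cover.** The function $\Phi$ is integer-valued, monotone and submodular, with $\Phi(\emptyset)=0$. For such a function, the greedy algorithm reaches the maximum value at a cost at most $1+\log\Delta$ times the minimum, where $\Delta$ is the largest value of a single element (Wolsey, 1982). Here $\Delta\le\tau^2$, so Step 1 finds a cover $B$ of cost

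$$\mathrm{cost}(B)\le5m(1+2\log\tau)=\frac{\Lambda m}{2r}.$$

There are at most $n\tau$ greedy steps. Each takes polynomial time, because for a fixed center and cost the gain is a sum over the clients, so the best clients can be found by sorting.

**The budget is met.** A star has no more clients than its cost, so $\sum_t\kappa_t\le\mathrm{cost}(B)$. The number of edges kept in Steps 2 and 3 is at most

$$\frac{\mathrm{cost}(B)}\Lambda+(r-1)\Big(n+\frac{\mathrm{cost}(B)}\Lambda\Big)\le\frac m2+(r-1)n\le m .$$

**The value is large.** Fix $t$. The offers selected for it in Step 3 sum to at least $\tau/\Lambda$. After Step 2, a center $u$ whose largest star has cost $\delta$ satisfies $|\mathcal N(u)|\ge\delta/\Lambda$. If $u$ is selected, the walks used to prove (2) give at least $o_B(t,u)/\Lambda^r$ closed walks at $t$ that pass through $u$. A closed walk of length $L$ visits at most $L$ vertices, so it is counted for at most $L$ centers. Hence

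$$w_L(t)\ge\frac{\tau}{L\,\Lambda^{r+1}} .$$

Since $\mathrm{OPT}_L^{\alpha_L}\le\tau\le\mathrm{OPT}_L$, the theorem follows. ∎
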